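# How long does a society of novelty seekers take to change its mind?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interacting neural network society of Vicente, Susemihl, Jericó and Caticha, agents with corroboration parameter $\delta=0$ learn only from disagreement. No energy barrier separates their two states of consensus. We determine how long they take to pass from one to the other. On every fixed finite connected social graph, with at least three moral dimensions, the relaxation and reversal times are $\alpha^{w+o(1)}$ as the peer pressure $\alpha$ tends to infinity. The exponent $w$ solves an explicit minimax problem for Lipschitz functions on the graph. For heat bath updates it is a multiple of $1/2$, given by fractional matchings along the best ordering of the agents. It is within a factor two of the pathwidth and equals the pathwidth on trees. For the Metropolis rule of the original model, with fixed step size, it is larger by at most one and can have any denominator: a tree with five agents has exponent $5/3$. Both exponents are NP-hard to compute. We also give bounds uniform in the size of the society. On a fixed graph, the relaxation time is polynomially bounded in $\alpha$ exactly when $\delta=O(\log\alpha/\alpha)$.

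## I. Introduction

Statistical mechanics usually attributes the persistence of a collective opinion to an energy barrier. To abandon a consensus, a society must pass through costly states, and the waiting time is exponential in their cost. Holley, Kusuoka and Stroock [1] made this picture precise for the spectral gap.

In this paper we study a society for which the barrier is zero. In the model of Refs. [2,3], each agent is a perceptron that holds an opinion about a mean issue. Disagreement with a neighbor is penalized and agreement is rewarded with relative weight $\delta$. The peer pressure $\alpha$ acts as an inverse temperature. Ref. [3] uses simulated re-adaptation times to interpret large $\delta$ as conservative and small $\delta$ as liberal. The agents at the end of this scale, with $\delta=0$, are called *novelty seekers*.

What could keep novelty seekers from changing their minds? They can all become neutral and then take the opposite side at no cost. Neutrality is improbable, however, so the society must find a way across that requires as little of it as possible at any moment. We show that this is a problem of graph searching in which an agent can be neutral to a fractional degree. Its value is the exact dynamical exponent.

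Slow relaxation caused by entropy alone is familiar from glass models [4], and volumes near singular sets of minima are the subject of singular learning theory [5]. A recent Eyring–Kramers formula treats singular wells separated by a positive barrier [6]. Consensus times in a different society of perceptrons were studied in [7].

The closest results we know concern discrete spins. Tunneling exponents have been found for hard-core and Widom–Rowlinson particles on grids [8,9], and related to an isoperimetric problem on bipartite graphs [10]. Mixing times of the Ising and hard-core models have upper bounds in terms of cutwidth and pathwidth [11–13]. Here the spins are continuous, and the upper and lower exponents agree on every graph. The heat bath exponent is a fractional relative of linear maximum matching width, an integer parameter also known to be comparable to pathwidth [14].

Section II defines the model and states the main results. Section III solves the minimax problem for heat bath updates, and Section IV examines particular networks. The dynamical estimates are proved in Section V. Section VI discusses positive $\delta$, and Section VII concludes.

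## II. Statistical mechanics model

Let $G=(\mathcal V,E)$ be a connected simple graph with $N\ge2$ agents, average degree $\bar k$ and maximum degree $\Delta$. Agent $i$ carries a unit vector $J_i\in\mathbb R^D$, where $D\ge3$; Ref. [3] uses $D=5$. Its opinion is $h_i=J_i\cdot Z$ for a fixed unit vector $Z$. With $u^\pm=\max(\pm u,0)$, the social cost is

$$\mathcal H=\sum_{ij\in E}\big[(h_ih_j)^--\delta\,(h_ih_j)^+\big].$$

**Until Section VI we take $\delta=0$.** We assume $\alpha\ge3$ throughout.

Let $\mu$ be the uniform probability on the sphere, and put

$$W=e^{-\alpha\mathcal H},\qquad \Xi=\int W\,d\mu^N,\qquad d\pi=\Xi^{-1}W\,d\mu^N .$$

We write $W_S$ and $\Xi_S$ for the same quantities on the subgraph induced by $S\subset\mathcal V$. Under $\mu$, an opinion has density proportional to $(1-h^2)^{(D-3)/2}$. Hence $|h|$ has a nonincreasing density bounded by a constant $C_D$, and

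$$r\le\mu(|h|\le r)\le C_Dr\qquad(0\le r\le1).\tag{1}$$

Let $\Omega_+$ and $\Omega_-$ be the sets where all opinions are positive and where all are negative. Since $W\le1$, with equality on these sets,

$$2^{1-N}\le\Xi\le1,\qquad\pi(\Omega_\pm)\ge2^{-N}.\tag{2}$$

Each agent is updated at the times of an independent Poisson clock of rate one, according to one of two rules.

- **Metropolis (M)**, the rule of [3]. Agent $v$ proposes $(J_v+u)/\|J_v+u\|$, with $u$ uniform in the ball of fixed radius $\epsilon$. The new configuration $J'$ is accepted with probability $\min\{1,W(J')/W(J)\}$.
- **Heat bath (H).** Agent $v$ draws $J_v$ from $\pi$ conditioned on the other agents.

Let $Q_v$ be the equilibrium joint law of the configurations before and after an update of $v$. The Dirichlet form and the relaxation time are

$$\mathcal E(f)=\frac12\sum_v\int\big(f(J)-f(J')\big)^2dQ_v,\qquad \tau=\sup_f\frac{\operatorname{Var}_\pi f}{\mathcal E(f)}.$$

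The *reversal time* $T$ is the time needed to hit $\Omega_+$ from the initial law $\pi(\,\cdot\mid\Omega_-)$. It is the time a unanimous society needs to realign after $Z$ is replaced by $-Z$. Subscripts M and H indicate the rule. The letter $C$ denotes positive constants depending only on $D$ and $\epsilon$.

To describe the exponents, think of an agent with $|h_i|\approx\alpha^{-x_i}$ as having *neutrality* $x_i\in[0,1]$. Such an opinion has probability about $\alpha^{-x_i}$. Two neighbors can afford to disagree when $x_i+x_j\ge1$. The number $y_i=\pm(1-x_i)$ records both the sign and the neutrality.

A **profile** is a vector $y\in[-1,1]^{\mathcal V}$ with $|y_i-y_j|\le1$ on every edge. We write

$$x_i=1-|y_i|,\qquad c(y)=\sum_ix_i.$$

The Lipschitz condition is equivalent to

$$x_i+x_j\ge1\quad\text{whenever } ij\in E\text{ and }y_iy_j\le0.\tag{3}$$

A **move** is a pair of profiles $y,y'$ that differ at exactly one agent $v$. Its costs under the two rules are

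$$\kappa_{\rm H}=\sum_{i\ne v}x_i+\max(x_v,x_v'),\qquad \kappa_{\rm M}=\sum_{i\ne v}x_i+x_v+x_v'.$$

Note that $\kappa_{\rm H}=\max\{c(y),c(y')\}$. Metropolis pays for both positions of $v$ because its proposal must hit the target by chance.

A **sweep** is a finite sequence of moves from $-\mathbf 1$ to $\mathbf 1$, and its cost is the largest cost of its moves. Let $w_{\rm H}(G)$ and $w_{\rm M}(G)$ be the infima of these costs over all sweeps. Clearly $w_{\rm H}\le w_{\rm M}\le w_{\rm H}+1$.

**Theorem 1.** *Let $\delta=0$ and fix $G$, $D$ and $\epsilon$. For either rule, with its corresponding $w$, as $\alpha\to\infty$,*

$$\frac{\log\tau}{\log\alpha}\to w,\qquad\frac{\log T}{\log\alpha}\to w\quad\text{in probability}.$$

A *fractional cover* of a graph $F$ assigns numbers $x_i\in[0,1]$ to the vertices so that $x_i+x_j\ge1$ on every edge. Let $\nu^*(F)$ be the least possible total. It equals the largest total weight of a *fractional matching*, that is, of nonnegative edge weights summing to at most one at each vertex. Moreover, $2\nu^*(F)$ is an integer [15].

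The *pathwidth* $\operatorname{pw}(G)$ is the least $p$ for which the agents can be given nonempty intervals of integers so that the intervals of neighbors meet and no integer lies in more than $p+1$ intervals. For an ordering $v_1,\dots,v_N$ of the agents, let $G_t$ consist of the edges $v_av_b$ with $a\le t\le b$.

**Theorem 2.** *For every $G$,*

$$w_{\rm H}(G)=\min_{\text{orderings}}\ \max_{1\le t\le N}\nu^*(G_t).\tag{4}$$

*In particular $2w_{\rm H}$ is an integer. Furthermore,*

$$\tfrac12\big(\operatorname{pw}(G)+1\big)\le w_{\rm H}(G)\le\operatorname{pw}(G).\tag{5}$$

*Complete graphs attain the lower bound, and all trees attain the upper bound.*

The next theorem allows the graph to grow.

**Theorem 3.** *Let $\delta=0$ and $w=w_{\rm H}(G)$. For every $G$ and every $\alpha\ge3$,*

$$C^{-N}(\alpha/\log\alpha)^{w}\le\tau_{\rm H}\le C^N(\bar k\alpha)^{w}\log^2\alpha,\tag{6}$$

$$\tau_{\rm H}\le CN^6(e\alpha\Delta)^{2w}\log^2(\alpha\Delta),\tag{7}$$

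$$\tfrac12\tau_{\rm H}\le\tau_{\rm M}\le C\alpha\Delta\,\tau_{\rm H}.\tag{8}$$

## III. Fractional matching analysis

This section proves Theorem 2, and all costs in it are heat bath costs. We first show that no agent needs to move backwards. The argument adapts the uncrossing proof of Bienstock and Seymour for graph searching [16].

**Lemma 1.** *If some sweep has cost at most $k$, then so does some coordinatewise increasing sweep.*

*Proof.* Let the given sweep have $L$ moves. Consider all sequences of profiles $y^0=-\mathbf1,\dots,y^L=\mathbf1$ with $c(y^t)\le k$ in which each $y^t$ exceeds $y^{t-1}$ in at most one coordinate. Any number of coordinates may decrease. These sequences form a nonempty compact set. Choose one that minimizes $\sum_tc(y^t)$ and, subject to that, minimizes $\sum_{t,i}y_i^t$.

Profiles are closed under coordinatewise maximum $\vee$ and minimum $\wedge$, and

$$c(a\vee b)+c(a\wedge b)=c(a)+c(b).$$

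Take $a=y^{t-1}$ and $b=y^t$ with $1<t<L$. Replacing $b$ by $a\vee b$ preserves the condition on increasing coordinates, and so does replacing $a$ by $a\wedge b$. Minimality applied to the first replacement gives $c(a\vee b)\ge c(b)$. Hence $c(a\wedge b)\le c(a)$. The second replacement is therefore admissible, and minimality forces $a\wedge b=a$.

Thus $y^{t-1}\le y^t$, which is automatic for $t=1$ and $t=L$. Deleting repetitions gives an increasing sweep. ∎

For $v\notin S\subset\mathcal V$, let $G(S,v)$ consist of the edges that join two different sets among $S$, $\{v\}$ and $\mathcal V\setminus(S\cup\{v\})$. A **flip** passes between $S$ and $S\cup\{v\}$ in either direction. Its weight is $\nu^*(G(S,v))$.

**Lemma 2.** *Suppose that $n$ flips, each of weight at most $k$, lead from $\emptyset$ to $\mathcal V$. For every integer $\ell\ge1$ there is a sweep with at most $5nN\ell$ moves and cost at most $k+2N/\ell$.*

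*Proof.* For each flip take an optimal fractional cover $x$ of $G(S,v)$. Put $y_i=1-x_i$ on $S$, put $y_i=x_i-1$ outside $S\cup\{v\}$, and put $y_v=\pm(1-x_v)$. By (3), both choices are profiles with $c\le k$.

List these pairs in the order in which the flips traverse them, with $-\mathbf1$ at the start and $\mathbf1$ at the end. The two members of a pair differ in at most one coordinate. Any other two consecutive profiles lie in a common closed orthant. Profiles form a convex set and $c$ is affine on each orthant, so the segment between them consists of profiles with $c\le k$. Cut each of these $n+1$ segments into $\ell$ equal parts. Along each part, every coordinate changes by at most $1/\ell$.

Now multiply all the points by $1-1/\ell$. This raises $c$ by at most $N/\ell$ and leaves slack $1/\ell$ in every edge constraint. Each part can then be traversed one coordinate at a time, through profiles with $c\le k+2N/\ell$. Join $\pm\mathbf1$ to $\pm(1-1/\ell)\mathbf1$ in the same way. The number of moves is at most $(n+1)N\ell+n+2N\le5nN\ell$. ∎

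*Proof of Theorem 2.* An ordering gives $N$ flips with graphs $G_1,\dots,G_N$. Lemma 2 with $\ell\to\infty$ therefore shows that $w_{\rm H}$ is at most the right side of (4).

Conversely, take an increasing sweep $y^0,\dots,y^L$ of cost $k$, and order the agents by the move at which they become positive. At the move of $v=v_t$, the numbers $x_i$ for $i\ne v$, together with $\max(x_v,x_v')$, form a fractional cover of $G_t$ by (3). Thus $\nu^*(G_t)\le k$. With Lemma 1 this proves (4).

For the lower bound in (5), use the same sweep and give agent $i$ the nonempty interval

$$I_i=\{1\le t\le L:\ y_i^{t-1}\le\tfrac12,\ y_i^t\ge-\tfrac12\}.$$

If $I_i$ ends at $t$ and $I_j$ begins later, then $y_i^t>\frac12$ and $y_j^t<-\frac12$. Hence the intervals of neighbors meet.

An agent whose interval contains $t$ contributes at least $\frac12$ to the cost of move $t$. The only exception is a mover $v$ that jumps from below $-\frac12$ to above $\frac12$. In that case take a neighbor $j$ of $v$. It has $|y_j^t|<\frac12$, so $t\in I_j$, and by (3) the agents $j$ and $v$ together contribute at least $1$. In all cases at most $2k$ intervals contain $t$.

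For the upper bound, let $S_t=\{v_1,\dots,v_t\}$, and let $\partial S_t$ be the set of its members that have a neighbor outside it. Kinnersley's theorem [17] states that

$$\operatorname{pw}(G)=\min_{\text{orderings}}\max_t|\partial S_t|.\tag{9}$$

If $v_t$ has a later neighbor, then $\partial S_t$ covers $G_t$. Otherwise $\partial S_{t-1}$ does. This proves (5).

The constant cover $\frac12$ gives $w_{\rm H}\le N/2$. The complete graph has pathwidth $N-1$, so it attains the lower bound.

Finally, the *linear rank-width* is the minimum over orderings of the largest rank, over $\mathbb F_2$, of the adjacency matrices between $S_t$ and its complement. A nonsingular $r\times r$ submatrix yields a matching of size $r$ in $G_t$. Hence the linear rank-width is at most $w_{\rm H}$. Adler and Kanté [18] proved that it equals the pathwidth on forests, so $w_{\rm H}=\operatorname{pw}$ on trees. ∎

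## IV. Particular networks

The Metropolis exponent need not be a multiple of $1/2$. Let the *broom* $B_n$ be the path $1,2,3$ with $n\ge1$ further leaves attached to agent $3$.

**Proposition 1.** *We have $w_{\rm H}(B_n)=1$ and $w_{\rm M}(B_n)=2-\frac1{n+1}$.*

*Proof.* The broom is a tree of pathwidth one, which gives $w_{\rm H}$. Let $s=n/(n+1)$. Starting from $-\mathbf1$, set in turn

$$y_1=s-1,\qquad y_3=s-1,\qquad y_2=s,\qquad y_1=1.$$

Then move each leaf at $3$ to $s$, move agent $3$ to $1$, and move the remaining agents to $1$. Since $n(1-s)=s$, every move has Metropolis cost at most $1+s$.

Conversely, suppose a sweep has Metropolis cost at most $1+\theta$, where $\theta<1$. Say that agents with $y_i>0$ are on one side and those with $y_i\le0$ are on the other. When an agent changes side, all its neighbors must be on a single side. Otherwise (3), applied once before and once after the move, gives cost at least $2$.

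Take the last time at which agents $2$ and $3$ are both nonpositive and the next time at which both are positive. In between they are on opposite sides. One of them opens this period by changing side, and the other closes it. Costs are unchanged when moves are read backwards, so we may assume that $2$ opens it and $3$ closes it.

At the opening move, agent $1$ is on the side of agent $3$. The cost is at least $x_1+x_2'+x_3\ge1+x_3$, so $x_3\le\theta$. Any move of $3$ within the period costs at least $x_2+x_3+x_3'\ge1+x_3'$, so $x_3\le\theta$ persists. Just before the closing move, all $n+1$ neighbors of $3$ are on the side opposite to it. Therefore

$$1+\theta\ge x_3+(n+1)(1-x_3)\ge1+n(1-\theta),$$

which gives $\theta\ge s$. ∎

By Theorem 1, the five agents of $B_2$ reverse their consensus in time $\alpha^{5/3+o(1)}$ under the rule of Ref. [3]. For general networks the computation is hard.

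**Proposition 2.** *Let $G'$ be obtained by replacing each edge of $G$ with $2N+1$ paths of length two. Then*

$$w_{\rm H}(G')=w_{\rm M}(G')=\operatorname{pw}(G)+1.$$

*Since computing pathwidth is NP-hard [19], so is computing either exponent.*

*Proof.* Take intervals realizing $\operatorname{pw}(G)$ and scan the integers in order. At each integer, first move from $-1$ to $0$ the original agents whose intervals begin there. Next, for every untreated edge of $G$ with both ends at $0$, move its midpoints from $-1$ to $1$. Finally, move from $0$ to $1$ the original agents whose intervals end there. This is a sweep of Metropolis cost at most $\operatorname{pw}(G)+1$.

Conversely, take any ordering of $G'$. For each edge $e$ of $G$, let $t_e$ be the position of its median midpoint. Give an original agent $u$ the smallest interval containing all $t_e$ with $e\ni u$. Neighbors in $G$ receive intersecting intervals, so some $t$ lies in at least $\operatorname{pw}(G)+1$ of them.

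Each corresponding agent has at least $N$ neighbors before position $t$ and at least $N$ after it. It is therefore joined in $G'_t$ to at least $N$ midpoints. These agents can be matched greedily to distinct midpoints, so $\nu^*(G_t')\ge\operatorname{pw}(G)+1$. Now use (4) and $w_{\rm H}\le w_{\rm M}$. ∎

The simulations in [3] use Barabási–Albert networks with branching parameter $m=11$. We start such a network from the complete graph on $m+1$ agents. Each newcomer successively chooses $m$ distinct earlier agents, with probabilities proportional to their degrees. Gao [20] proved that the treewidth is linear in $N$ for $m\ge12$. A short first moment argument covers the case needed here.

**Proposition 3.** *Fix $m\ge11$. There is $\eta>0$ such that the Barabási–Albert network has $w_{\rm H}\ge\eta N/2$ with probability tending to one as $N\to\infty$.*

*Proof.* Call the first $\lfloor N/2\rfloor$ agents old. Suppose that $\operatorname{pw}(G)\le\eta N$. In an ordering that attains (9), choose $t$ so that $S_t$ contains half the old agents, rounded down, and put $K=\partial S_t$. Let $U_1$ and $U_2$ be the sets of old agents in $S_t\setminus K$ and outside $S_t$, respectively. For large $N$, both have size at least $(\frac14-2\eta)N$. No young agent outside $K$ has neighbors in both.

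During the construction, all earlier agents have degree at least $m$, and the total degree is at most $2mN$. Given the past, a newcomer thus misses a fixed set $U$ of earlier agents with probability at most $(1-|U|/(2N))^m$. A union bound over $(K,U_1,U_2)$ gives, for small $\eta$,

$$\mathbb P\big(\operatorname{pw}(G)\le\eta N\big)\le 2^{N/2}\Big[2\big(\tfrac78+\eta\big)^m\Big]^{(1/2-\eta)N}\sum_{j\le\eta N}\binom Nj .$$

Since $4(7/8)^{11}<1$, this tends to zero when $\eta$ is small enough. Apply (5). ∎

On this event, (6) and (8) give, for both rules and uniformly in $N$ and $\alpha$,

$$\log\tau=w_{\rm H}\log\alpha\,\Big[1+O\Big(\frac{\log\log\alpha}{\log\alpha}+\frac1N\Big)\Big].$$

At a large fixed peer pressure, $\tau$ is therefore exponential in $N$.

Compare the graph on $\{1,\dots,N\}$ in which $i$ and $j$ are linked when $0<|i-j|\le m$. It has exactly the same number of edges, but its pathwidth is at most $m$. By (7) and (8), its relaxation time is polynomially bounded in $N$ at every fixed $\alpha$. Ref. [3] finds that the average degree largely determines the equilibrium histograms. For novelty seekers it does not determine the relaxation time, even roughly.

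## V. Dynamics: what do novelty seekers wait for?

We now prove Theorems 1 and 3. The Gibbs weight depends on agent $v$ through

$$W=W_{\mathcal V\setminus v}\,\phi(h_v),\qquad\phi(h)=e^{-\alpha(Bh^++Ah^-)},\tag{10}$$

where $A=\sum_{j\sim v}h_j^+$ and $B=\sum_{j\sim v}h_j^-$. Write $\phi'=\phi(h_v')$.

It is convenient to introduce a third rule, U, which is Metropolis with proposal $\mu$. Off the diagonal, the density of $Q_v$ with respect to $d\mu^N(J)\,d\mu(J_v')$ is $\Xi^{-1}W_{\mathcal V\setminus v}$ times

$$\frac{\phi\phi'}{\int\phi\,d\mu}\ \ \text{for H},\qquad\min(\phi,\phi')\ \ \text{for U},\qquad q(J_v,J_v')\min(\phi,\phi')\ \ \text{for M}.$$

Here the proposal density $q$ is proportional to $\int_0^\infty r^{D-1}\mathbf 1\{\|rJ_v'-J_v\|\le\epsilon\}\,dr$. It is symmetric, bounded, and bounded away from zero near the diagonal.

**Lemma 3.** *We have $\mathcal E_{\rm M}\le2\mathcal E_{\rm H}$, $\ \mathcal E_{\rm H}\le e\alpha\Delta\,\mathcal E_{\rm U}$ and $\mathcal E_{\rm U}\le C\mathcal E_{\rm M}$. In particular (8) holds.*

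*Proof.* Let $f_v$ be the conditional expectation of $f$ given all agents except $v$. Then $\mathcal E_{\rm H}(f)=\sum_v\pi[(f-f_v)^2]$. If $J$ and $J'$ differ only at $v$, then

$$\big(f(J)-f(J')\big)^2\le2(f-f_v)^2(J)+2(f-f_v)^2(J').\tag{11}$$

This gives the first inequality. The second follows from $\phi\phi'\le\min(\phi,\phi')$ and from $\int\phi\,d\mu\ge1/(e\alpha\Delta)$, a consequence of (1).

For the third, write $\min(\phi,\phi')=\int_0^1\mathbf1\{\phi>s\}\mathbf1\{\phi'>s\}\,ds$. Each set $\{\phi>s\}$ is a zone $R=\{h\in I\}$ of the sphere, where $I$ is an interval. It suffices to prove, uniformly over zones, that

$$\iint_{R\times R}(g(a)-g(b))^2\,d\mu\,d\mu\le C\iint_{R\times R}(g(a)-g(b))^2q(a,b)\,d\mu\,d\mu.\tag{12}$$

Under $\mu$, the opinion $h$ and the direction of the component orthogonal to $Z$ are independent. Cut $I$ into $n$ intervals of equal probability. Their lengths tend to zero as $n\to\infty$, uniformly in $I$. Cut the sphere of directions into finitely many pieces of positive measure and small diameter. For a fixed choice of $n$ and of these pieces, we obtain a bounded number of product cells, each of measure at least $\mu(R)/C$, with $q\ge1/C$ between any two cells whose closures meet.

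Since $D\ge3$, the zone is connected. Any two cells are thus joined by a bounded chain of touching cells. Choose independent uniform points along the chain and apply the Cauchy–Schwarz inequality to the telescoping sum of the increments of $g$. Summing over pairs of cells gives (12). ∎

The next lemma turns a sweep into an upper bound. It is a continuous version of the canonical path method of Jerrum and Sinclair [21], in the form used in [11]: one equilibrium configuration is gradually replaced by another. The sweep specifies how far the agents along the interface must be neutralized.

For a profile $y$, let $\operatorname{cut}(y)$ be the number of edges between $S=\{i:y_i>0\}$ and its complement.

**Lemma 4.** *Let $y^0,\dots,y^L$ be a sweep of Metropolis cost $\kappa$, let $\beta\ge1$, and put*

$$b=\max_t\ \beta^{c(y^t)}e^{\alpha\operatorname{cut}(y^t)/\beta}.$$

*Then*

$$\tau_{\rm H}\le2L^2\,b\min\{2^N,b\},\qquad\tau_{\rm M}\le CL^2\,2^Ne^{\alpha|E|/\beta}\beta^{\kappa}.$$

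*Proof.* To *damp* a unit vector at level $x$, keep it if it lies in the band $\{|h|\le\beta^{-x}\}$. Otherwise replace it by a uniform point of the half of that band with the same sign. Damping preserves the sign of $h$ and does not increase $|h|$.

If the input has law $\mu$, the output is uniform on the band. By (1), its density is at most $\beta^x$. Now damp one such input twice, independently, at levels $x$ and $x'$. Let the bands have measures $p\le p'$. Inputs in the smaller band give equal outputs. The other inputs give a joint density at most

$$\frac2p+\frac{2(1-p')}{pp'}=\frac2{pp'}\le2\beta^{x+x'},\tag{13}$$

where the two terms come from inputs inside and outside the larger band.

Let $X^-$ and $X^+$ be independent configurations with law $\pi$. Define $z_i^t$ by damping, at level $x_i^t$, the vector $X_i^+$ if $y_i^t>0$ and the vector $X_i^-$ otherwise. The damping of an agent is redone, with fresh randomness, only when that agent moves. Thus $z^0=X^-$, $z^L=X^+$, and consecutive configurations differ in at most one agent. It follows that

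$$\operatorname{Var}_\pi f\le\frac L2\sum_{t=1}^L\mathbb E\big(f(z^t)-f(z^{t-1})\big)^2.\tag{14}$$

Fix $t$, and let $S$ be the positive set of $y^t$. Damping cannot increase the social cost within $S$ or within $S^c$. On an edge between them, (3) shows that the damped opinions satisfy $|h_ih_j|\le1/\beta$. Hence

$$W_S(X^+)\,W_{S^c}(X^-)\le e^{\alpha\operatorname{cut}(y^t)/\beta}\,W(z^t).\tag{15}$$

Let $\mathbb E_0$ denote expectation for the same construction when $X^\pm$ are independent with law $\mu^N$. Under $\mathbb E_0$ the agents are independent, and $z^t$ has density at most $\beta^{c(y^t)}$. So for every $g\ge0$,

$$\mathbb E_0\big[W_S(X^+)W_{S^c}(X^-)\,g(z^t)\big]\le b\,\Xi\,\pi(g).\tag{16}$$

The marginal of $\pi$ on $S$ has density at most $W_S\,\Xi_{S^c}/\Xi$, and likewise with $S$ and $S^c$ exchanged. Therefore

$$\mathbb E\,g(z^t)\le b\,\frac{\Xi_S\Xi_{S^c}}{\Xi}\,\pi(g).$$

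The fraction is at most $2^N$ by (2). It is also at most $b$, by (16) with $g=1$. By (11), each expectation in (14) is thus at most $4b\min\{2^N,b\}\,\mathcal E_{\rm H}(f)$. This proves the heat bath bound.

For Metropolis, apply (15) at two consecutive times to obtain

$$W(X^+)W(X^-)\le e^{\alpha|E|/\beta}\min\{W(z^{t-1}),W(z^t)\}.$$

Let $v$ be the mover. Under $\mathbb E_0$, the pair $(z^{t-1},z_v^t)$ has density at most $2\beta^\kappa$ off the diagonal. This follows from (13) if $v$ keeps its source, and from independence if it switches between $X^-$ and $X^+$. Consequently

$$\mathbb E\big(f(z^t)-f(z^{t-1})\big)^2\le4\,\Xi^{-1}e^{\alpha|E|/\beta}\beta^\kappa\,\mathcal E_{\rm U}(f).$$

Combine this with (2), (14) and Lemma 3. ∎

*Proof of Theorem 1.* Lemma 4, with a fixed sweep and $\beta=\alpha$, gives $\tau=O(\alpha^k)$, where $k$ is the cost of that sweep under the rule considered. Hence $\tau\le\alpha^{w+o(1)}$.

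If $f$ vanishes on $\Omega_+$, then $\operatorname{Var}_\pi f\ge\pi(\Omega_+)\pi(f^2)$. The process killed on $\Omega_+$ therefore contracts $L^2(\pi)$ at rate at least $\pi(\Omega_+)/\tau$. By (2),

$$\mathbb P(T>t)\le2^N\exp(-2^{-N}t/\tau).$$

This proves the upper bound for $T$.

For the lower bounds, let $\alpha$ be large and put $\gamma=\alpha/\log^2\alpha$. Associate with a configuration $J$ the vector

$$y_i(J)=\operatorname{sgn}(h_i)(1-x_i),\qquad x_i=\min\Big\{1,\frac{\log(1/|h_i|)}{\log\gamma}\Big\}.$$

If $y(J)$ is not a profile, some disagreeing edge has $|h_ih_j|>1/\gamma$. This event has $\pi$-probability at most $2^Ne^{-\log^2\alpha}$. Also, by (1),

$$\int\gamma^{x_i}\,d\mu=\int\min\{\gamma,1/|h|\}\,d\mu\le1+C_D\log\gamma.$$

By Markov's inequality, for any fixed number of independent uniform vectors,

$$\mathbb P\Big(\sum_i x_i\ge w\Big)\le\alpha^{-w+o(1)}.\tag{17}$$

Let $\mathcal R$ be the set of profiles reachable from $-\mathbf1$ by moves of cost less than $w$. It is a countable union of compact sets, so $\mathcal A=\{J:y(J)\in\mathcal R\}$ is measurable. By (5) we have $w\ge1$, and every $y\in\mathcal R$ has $c(y)<w$.

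No profile in $\mathcal R$ is nonnegative. Otherwise, raising its coordinates to $1$ one at a time would complete a sweep of cost less than $w$. Similarly, every nonpositive vector with $c(y)<w$ belongs to $\mathcal R$. With (17), this shows that

$$\mathcal A\cap\Omega_+=\emptyset,\qquad\pi(\mathcal A\mid\Omega_-)\to1.$$

Suppose an update $J\to J'$ leaves $\mathcal A$. Then either $y(J')$ is not a profile, or the update induces a move of cost at least $w$. For the heat bath, the latter implies $c(y(J'))\ge w$, and in equilibrium $J'$ has density at most $2^N$. For Metropolis, it means that the $N+1$ neutralities of $(J,J_v')$ sum to at least $w$, and this pair has density at most $C2^N$ off the diagonal. In both cases (17) gives

$$\mathcal E(\mathbf1_{\mathcal A})=\sum_vQ_v(\mathcal A\times\mathcal A^c)\le\alpha^{-w+o(1)}.$$

The variance of $\mathbf1_{\mathcal A}$ stays bounded away from zero, so $\tau\ge\alpha^{w-o(1)}$.

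Finally, the stationary process leaves $\mathcal A$ on average $t\,\mathcal E(\mathbf1_{\mathcal A})$ times by time $t$. Hence

$$\mathbb P(T\le t)\le o(1)+2^Nt\,\alpha^{-w+o(1)},$$

which completes the proof. ∎

*Proof of Theorem 3.* Inequality (8) was proved in Lemma 3. For $\beta\ge3$, apply Lemma 2 to an optimal ordering with $\ell=\lceil N\log\beta\rceil$. The resulting sweep has

$$L\le10N^3\log\beta,\qquad c(y^t)\le w+2/\log\beta.$$

If $\beta=\bar k\alpha$, then $\alpha\operatorname{cut}(y^t)/\beta\le N/2$, so $b\le e^{2+N/2}\beta^w$. Lemma 4 gives the upper bound in (6). If $\beta=\alpha\Delta$, we use $\operatorname{cut}(y)\le\Delta\,c(y)$, which follows from (3). Then $b\le e^4(e\beta)^w$, and Lemma 4 gives (7).

For the lower bound in (6), we estimate the equilibrium rate at which the set of positive agents changes from $S$ to $S\cup\{v\}$. Put $a_\pm=\int_{\pm h>0}\phi\,d\mu$. This rate, which equals that of the reverse flip, is

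$$\Phi(S,v)=\frac1\Xi\int W_{\mathcal V\setminus v}\,\frac{a_+a_-}{a_++a_-}\,d\mu^{N-1},\tag{18}$$

where the integral is over the prescribed signs. By (10),

$$\frac{a_+a_-}{a_++a_-}\le\min(a_+,a_-)\le\frac12\int e^{-\alpha(A+B)|h|/2}\,d\mu.$$

Signs and moduli are independent under $\mu$. Using (2), we obtain

$$\Phi(S,v)\le\int\prod_{ij\in G(S,v)}f_{ij}\,d\mu^N,\qquad f_{ij}=e^{-\alpha|h_ih_j|/2}.$$

Finner's inequality [22] states that if each $f_{ij}\ge0$ depends only on coordinates $i$ and $j$ of a product probability space, and $\omega$ is a fractional matching, then

$$\int\prod f_{ij}^{\omega_{ij}}\le\prod\Big(\int f_{ij}\Big)^{\omega_{ij}}.$$

Here $f_{ij}\le f_{ij}^{\omega_{ij}}$. Therefore $\Phi(S,v)\le\theta^{\nu^*(G(S,v))}$, where

$$\theta=\int f_{ij}\,d\mu^2\le\int\min\Big\{1,\frac{2C_D}{\alpha|h|}\Big\}\,d\mu\le\min\Big\{1,\frac{C\log\alpha}{\alpha}\Big\}.$$

Let $\mathcal B$ be the event that the set of positive agents is reachable from $\emptyset$ by flips of weight less than $w$. It contains $\Omega_-$, and by Lemma 2 it is disjoint from $\Omega_+$. Thus

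$$\operatorname{Var}_\pi\mathbf1_{\mathcal B}\ge4^{-N},\qquad\mathcal E_{\rm H}(\mathbf1_{\mathcal B})\le N2^N\theta^w.$$

Since $w\le N/2$, the lower bound in (6) follows. ∎

## VI. Discussion: the effect of corroboration

How much weight can agents give to agreement before the power law is lost?

**Proposition 4.** *Fix $G$ and $D$. There is $c_G>0$ such that, for either rule and all $\delta\in[0,1]$,*

$$\big|\log\tau(\alpha,\delta)-\log\tau(\alpha,0)\big|\le\alpha\delta|E|,\qquad\tau(\alpha,\delta)\ge c_G\,e^{\alpha\delta\Delta/2}.$$

*Consequently, as $\alpha\to\infty$, we still have $\tau=\alpha^{w+o(1)}$ when $\alpha\delta=o(\log\alpha)$, and $\tau$ is polynomially bounded in $\alpha$ if and only if $\alpha\delta=O(\log\alpha)$.*

*Proof.* Corroboration multiplies $W$ pointwise by a factor between $1$ and $e^{\alpha\delta|E|}$. The quantity $\Xi\operatorname{Var}_\pi f=\min_a\int(f-a)^2W\,d\mu^N$ is increasing and homogeneous of degree one in $W$. So is each term of $\Xi\,\mathcal E_{\rm H}(f)$, which is the same minimum taken over functions $a$ not depending on $J_v$. So is $\Xi\,\mathcal E_{\rm M}(f)$, which involves $W$ only through $\min\{W(J),W(J')\}$. This proves the first inequality.

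For the second, let $v$ have degree $\Delta$. The factor in (10) becomes

$$\phi(h)=\exp\big\{\alpha[(\delta A-B)h^++(\delta B-A)h^-]\big\}.$$

The two coefficients have a nonpositive sum, so $\min(a_+,a_-)\le\frac12$. The test function $\mathbf1\{h_v>0\}$ has variance $\frac14$. Summing (18) over $S$, we get

$$\tau_{\rm H}\ge\frac{\Xi}{2\,\Xi_{\mathcal V\setminus v}}.\tag{19}$$

Now $\Xi_{\mathcal V\setminus v}\le e^{\alpha\delta(|E|-\Delta)}$. With $r=\sqrt{1-\Delta/(2|E|)}$, we also have $\Xi\ge\mu(h>r)^Ne^{\alpha\delta(|E|-\Delta/2)}$. Finally, the bound $\tau_{\rm M}\ge\tau_{\rm H}/2$ rests only on (11) and holds for every $\delta$. ∎

The two cognitive styles also respond differently to a hub. On a star centered at $v$, we have $\Xi_{\mathcal V\setminus v}=1$ and

$$\Xi\ge\mu(h>\tfrac12)^Ne^{\alpha\delta(N-1)/4}.$$

By (19), the relaxation time is exponential in $N$ once $\alpha\delta$ exceeds a constant. At $\delta=0$ the star has $w_{\rm H}=1$, and (7) and (8) bound the relaxation time by a polynomial in $N$ and $\alpha$. A neutral hub lets its neighbors change sides one at a time. Corroboration makes that neutrality costly in proportion to the degree of the hub.

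## VII. Conclusions and perspectives

At high peer pressure, novelty seekers keep a consensus for a long time although leaving it costs no energy. The exponent of that time is the least total neutrality that suffices to carry a change of opinion across the social graph. It is comparable to the pathwidth, and it can differ by order $N$ between networks with the same average degree.

Our results concern the slowest relaxation mode and the complete reversal of the mean issue. They do not determine the times fitted in [3] after a partial rotation at moderate peer pressure. We have also left open the exact logarithmic corrections, and whether the Metropolis exponent is always rational. Proposition 1 shows that its denominator cannot be bounded independently of the graph.
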